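\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{$L^p$-Wasserstein contraction for Euler schemes of degenerate diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove exponential $L^p$-Wasserstein contraction, for finite $p$ and uniformly in the step size, for Euler schemes of diffusions that are contractive at infinity. The noise may be small, degenerate and state dependent. Under H\"ormander's condition, contraction is equivalent to uniqueness of the invariant measure of the diffusion. Uniqueness is automatic if the noise is additive and the drift is contractive outside a ball. The bracket condition is needed only on the compact set where contractivity fails and at one point of the support of the invariant measure. The rate is at least of order $1/p$. This order is optimal, and contraction can fail for $p=\infty$. At high diffusivity we obtain an explicit one-step contraction for additive noise of any rank, with no bracket condition. As a consequence of the first result, the transition kernels and invariant measures satisfy uniform Poincar\'e inequalities.
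\end{abstract}

\maketitle

\section{Introduction}

Let $Q$ be a Markov kernel on $\R^d$ describing a time step of length $\delta$. It is a weak contraction of the $L^p$-Wasserstein distance $\W_p$ if, for some $M\ge1$ and $\lambda>0$,
\begin{equation}\label{eq:contraction}
\W_p(\mu Q^k,\nu Q^k)\le Me^{-\lambda k\delta}\,\W_p(\mu,\nu)
\end{equation}
for all $k\ge0$ and all probability measures $\mu,\nu$. We look for this property, with constants independent of $\delta$, when $Q$ is the kernel of the Euler scheme
\begin{equation}\label{eq:chain}
X_{k+1}=X_k+\delta b(X_k)+\sqrt\delta\,\sigma(X_k)Z_{k+1}
\end{equation}
of the diffusion
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .
\end{equation}
Here $\sigma(x)$ is a $d\times m$ matrix, the $Z_k$ are independent standard Gaussian vectors in $\R^m$, and $W$ is a Brownian motion in $\R^m$. We write $(P_t)$ for the semigroup of \eqref{eq:sde}.

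When the drift is contractive only at infinity, the case $p=1$ can be treated by reflection couplings, see \cite{Eberle,EM} and, for kinetic equations, \cite{Schuh}. For $p>1$ these couplings give bounds that are not linear in the initial distance \cite{LW}. Linear bounds were obtained in \cite{Wang} for strongly confined elliptic diffusions, and in \cite{Baudoin} for hypoelliptic diffusions under a global curvature condition. Monmarch\'e \cite{M23} obtained them for $\sigma=\sqrt{2T}I_d$ with $T$ large. In that regime Liu, Majka and Monmarch\'e \cite[Theorem 2.2 and Corollary 2.3]{LMM} showed that each Euler step contracts a cost comparable to $|x-y|^2$, which gives \eqref{eq:contraction} for $p=2$. Modified Euler schemes are treated in \cite{BH}, again at high diffusivity.

Two recent works are closest to this one. Monmarch\'e \cite{M26} allows a constant singular $\sigma$ and characterises contraction along the synchronous coupling by the sign of a Lyapunov exponent. He shows that this sign can be the wrong one, and asks for a non-elliptic result with a condition on the temperature alone. Lu \cite{Lu} removes the restriction on $T$ for the reversible elliptic diffusion, with dimension-free constants common to all $p\in[1,\infty]$.

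Our aim is to remove from the result of \cite{LMM} the ellipticity of the noise, together with its size and its constancy. Theorem~\ref{thm:main} gives \eqref{eq:contraction} under H\"ormander's bracket condition, and shows that the only obstruction is the existence of several invariant measures. Its constants come from compactness arguments and may depend on $d$, so for reversible elliptic diffusions the estimates of \cite{Lu} remain sharper. However, the degenerate case behaves differently: the rate $1/p$ that we obtain cannot be improved, and $\W_\infty$ need not decay at all (Proposition~\ref{prop:sharp}). Theorem~\ref{thm:high} extends the explicit one-step estimate of \cite{LMM} to every constant $\sigma$ with large Hilbert--Schmidt norm. For the drifts considered in \cite{LMM}, this is a result of the kind asked for in \cite{M26}.

\begin{example}\label{ex:kinetic}
Consider the kinetic Langevin equation
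\[
dq_t=v_t\,dt,\qquad dv_t=\big(-q_t+G(q_t)-\zeta v_t\big)\,dt+\sqrt{2T}\,dW_t ,
\]
where $G$ is bounded and Lipschitz and $\nabla G(q)\to0$ as $|q|\to\infty$. The force $G$ may be large and need not be a gradient. For all $\zeta,T>0$ and $p<\infty$, Theorem~\ref{thm:main} gives \eqref{eq:contraction} for the Euler scheme, uniformly over small $\delta$.
\end{example}

The proof splits the derivative of the kernel into a small transport term and a Malliavin weight, an idea of Hairer and Mattingly \cite{HM06}. By ergodicity, the conditional expectation of the weight given the current position decays. A Poincar\'e inequality for the transition law turns such decay into a gradient bound. This passage from functional inequalities to contraction is also the strategy of \cite{Lu}, where the inequalities are first obtained by comparison with a convex potential. We have no such comparison. Instead we bound the Poincar\'e constant by the unknown gradient constants at earlier times, as in \cite[Theorem 2.6]{LMM}, and solve the resulting recursion.

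Section~\ref{sec:results} contains the statements. Theorem~\ref{thm:main} and its corollaries are proved in Section~\ref{sec:proofmain}, using two auxiliary propositions established in Section~\ref{sec:aux}. Section~\ref{sec:high} treats high diffusivity, and Section~\ref{sec:sharp} the counterexamples.

\section{Main results}\label{sec:results}

For a Borel cost $\rho\ge0$, let $\W_\rho(\mu,\nu)$ be the infimum of $\E\rho(X,Y)$ over all couplings $(X,Y)$ of $\mu$ and $\nu$. Thus $\W_p^p=\W_\rho$ for $\rho(x,y)=|x-y|^p$. We write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The space of bounded $C^1$ functions with bounded gradient is $C^1_b$. The columns of $\sigma$ are $\sigma_1,\dots,\sigma_m$, and $\nabla b$ is the Jacobian matrix of $b$.

\subsection{Contraction for hypoelliptic Euler schemes at any diffusivity}

\begin{assumption}\label{a:reg}
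We have $b=b_0+\sigma F$, where $F:\R^d\to\R^m$ is bounded and Lipschitz, $\sigma$ is bounded, and $b_0,\sigma$ are smooth with bounded derivatives of every order $\ge1$.
\end{assumption}

Put $\sigma_0=b_0-\frac12\sum_{j=1}^m(\nabla\sigma_j)\sigma_j$. The \emph{H\"ormander set} $H$ is the open set of points at which $\sigma_1,\dots,\sigma_m$ and their iterated Lie brackets with $\sigma_0,\dots,\sigma_m$ span $\R^d$. Let $\varphi_t$ be the flow of $\dot x=b(x)$, and fix $p\in[2,\infty)$.

\begin{assumption}\label{a:contr}
There are $c>0$ and a closed set $\cE$ such that, for almost every $x\notin\cE$ and all $v\in\R^d$,
\begin{equation}\label{eq:jac}
\langle v,\nabla b(x)v\rangle+\frac{p-1}2\sum_{j=1}^m|\nabla\sigma_j(x)v|^2\le-c|v|^2 .
\end{equation}
In addition, one of the following holds:
\begin{enumerate}
\item[(a)] $\cE$ is a compact subset of $H$;
\item[(b)] $H=\R^d$, and distant trajectories spend little time near $\cE$:
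\[
\lim_{\eta\to0}\ \limsup_{|x|\to\infty}\ \mathrm{Leb}\{t\in[0,1]:\dist(\varphi_t(x),\cE)\le\eta|x|\}=0 .
\]
\end{enumerate}
\end{assumption}

In case (a) the noise may vanish outside a bounded set. Case (b) allows unbounded sets $\cE$, as needed in Example~\ref{ex:kinetic}. The scheme commutes with linear changes of coordinates, so it is enough to check the assumptions after such a change.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:reg} and \ref{a:contr}, the diffusion \eqref{eq:sde} has an invariant probability measure $\pi$. Suppose that $\pi$ is unique and $\pi(H)>0$. Then there are $M,\lambda,\delta_0>0$ such that \eqref{eq:contraction} holds for all $\delta\in(0,\delta_0]$, and
\begin{equation}\label{eq:contrP}
\W_p(\mu P_t,\nu P_t)\le Me^{-\lambda t}\,\W_p(\mu,\nu)\qquad\text{for all }t\ge0\text{ and all }\mu,\nu .
\end{equation}
One can take $\lambda=\frac1{10}\min(c,\gamma/p)$, where $\gamma>0$ does not depend on $p$.

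If Assumptions \ref{a:reg} and \ref{a:contr} hold with $H=\R^d$, the following are equivalent:
\begin{enumerate}
\item[(i)] the diffusion has only one invariant probability measure;
\item[(ii)] \eqref{eq:contraction} holds for all small $\delta$, with $M,\lambda>0$ independent of $\delta$;
\item[(iii)] \eqref{eq:contrP} holds for some $M,\lambda>0$.
\end{enumerate}
\end{theorem}

These inequalities hold for all measures once they hold for Dirac masses. Hence they remain true for every order in $[1,p]$, with the same constants.

The next assumption is the hypothesis on the drift made in \cite{LMM}.

\begin{assumption}\label{a:LMM}
The drift $b$ is $L$-Lipschitz. For some $R,c,K>0$, the quantity $\langle x-y,b(x)-b(y)\rangle$ is at most $K|x-y|^2$ for all $x,y$, and at most $-c|x-y|^2$ when $\max(|x|,|y|)\ge R$.
\end{assumption}

For such drifts and additive noise, no ergodicity has to be assumed.

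\begin{corollary}\label{cor:additive}
Let Assumption \ref{a:LMM} hold and let $\sigma$ be constant. Suppose that Assumption \ref{a:reg} holds with $H=\R^d$, which is always so when $\sigma$ has rank $d$. Then there is $\gamma_0>0$ with the following property. For every $p\in[1,\infty)$ there are $M,\delta_0>0$ such that \eqref{eq:contraction}, for $\delta\le\delta_0$, and \eqref{eq:contrP} hold with $\lambda=\gamma_0/p$.
\end{corollary}

\subsection{One-step contraction for noise of any rank at high diffusivity}

Large noise makes both the bracket condition and the smoothness unnecessary. Let $\|\sigma\|_{\mathrm{HS}}^2=\operatorname{tr}(\sigma\sigma^\top)$.

\begin{theorem}\label{thm:high}
Let Assumption \ref{a:LMM} hold, let $p\in[1,\infty)$, and let $\sigma$ be any constant matrix. Suppose that
\begin{equation}\label{eq:range}
\|\sigma\|_{\mathrm{HS}}\ge250\,R\Big(1+\frac Kc\Big)\sqrt{L+pc},\qquad
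\delta\le\min\Big(\frac c{2L^2},\frac1{4p(K+c)}\Big).
\end{equation}
Then there is a Borel function $\kappa:\R^d\to[0,\frac12]$ such that, for $\rho(x,y)=|x-y|^p(1+\kappa(x)+\kappa(y))$ and all $\mu,\nu$,
\[
\W_\rho(\mu Q,\nu Q)\le e^{-pc\delta/2}\,\W_\rho(\mu,\nu).
\]
In particular, \eqref{eq:contraction} and \eqref{eq:contrP} hold with $M=2^{1/p}$ and $\lambda=c/2$.
\end{theorem}

For $p=2$ and $\sigma=\sqrt{2T}I_d$ this gives the estimate of \cite[Theorem 2.2]{LMM}, with a different weight and again with a threshold on $T$ proportional to $1/d$. Even in that case the range of $\delta$ is new. It involves neither $d$ nor $T$, whereas \cite{LMM} requires $\delta\le R^2/(8(d+2)T(1+T))$.

\subsection{Poincar\'e inequalities}

\begin{corollary}\label{cor:poincare}
Let Assumptions \ref{a:reg} and \ref{a:contr} hold, with $\pi$ unique and $\pi(H)>0$. Let $\mu$ be one of the measures $Q^k(x,\cdot)$ or the invariant measure of $Q$, with $\delta\le\delta_0$, or one of the measures $P_t(x,\cdot)$, or $\pi$. Then, with $\|\sigma\|_\infty$ the supremum of the operator norm of $\sigma$,
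\[
\operatorname{Var}_\mu(f)\le M^2\|\sigma\|_\infty^2\Big(\delta_0+\frac1{2\lambda}\Big)\mu(|\nabla f|^2)\qquad\text{for all }f\in C^1_b .
\]
\end{corollary}

\subsection{Optimality}

On $\R^2$, with coordinates $(u,y)$, consider
\begin{equation}\label{eq:example}
b(u,y)=\Big(-25u,\ -y+\frac{au^2+2\tanh y}{1+u^2}\Big),\qquad\sigma=(\sqrt{2T},0)^\top .
\end{equation}

\begin{proposition}\label{prop:sharp}
For $a\in\{0,3\}$ and $T>0$, the coefficients \eqref{eq:example} satisfy Assumptions \ref{a:reg} and \ref{a:LMM}. Let $\delta\le1/25$ and $k\ge0$.
\begin{enumerate}
\item[(i)] If $a=3$, then $H=\R^2$ and, for every $p\in[1,\infty]$,
\[
\W_p\big(Q^k((0,-1),\cdot),Q^k((0,0),\cdot)\big)\ge e^{-9\pi^2Tk\delta/p}.
\]
\item[(ii)] If $a=0$ and $T\le1$, then
\[
\liminf_{y\downarrow0}\ \frac1y\,\W_1\big(Q^k((0,y),\cdot),Q^k((0,0),\cdot)\big)\ge e^{k\delta/2}.
\]
\end{enumerate}
\end{proposition}

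By (i), the order $1/p$ in Corollary~\ref{cor:additive} is optimal, and there is no contraction for $p=\infty$. Part (i) also shows that a rate independent of $p$ requires $\|\sigma\|_{\mathrm{HS}}$ to grow like $\sqrt p$, as it does in \eqref{eq:range}. By (ii), the bracket condition and the high diffusivity cannot both be dropped.

\section{Proofs of Theorem \ref{thm:main} and Corollaries \ref{cor:additive} and \ref{cor:poincare}}\label{sec:proofmain}

Assumptions \ref{a:reg} and \ref{a:contr} are in force in this section and the next. In order to differentiate the scheme, we first smooth $F$. Let $\phi_\eps$ be a smooth probability density supported in the ball of radius $\eps$, where $\eps\in(0,\delta]$ is arbitrary. Put $F_\eps=F*\phi_\eps$ and $b_\eps=b_0+\sigma F_\eps$. By Assumption \ref{a:reg}, uniformly on $\R^d$,
\begin{equation}\label{eq:moll}
b_\eps=b+O(\delta),\qquad\nabla b_\eps=(\nabla b)*\phi_\eps+O(\delta).
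\end{equation}
Unless stated otherwise, in these two sections $X_k$ and $Q$ refer to the scheme with drift $b_\eps$. Constants $C$ depend on neither $\delta$ nor $\eps$, and the threshold implicit in ``for small $\delta$'' does not depend on $\eps$. We let $\eps\to0$ at the end.

The usual convergence of the Euler scheme for Lipschitz coefficients gives
\begin{equation}\label{eq:weak}
Q^{k_i}(x_i,\cdot)\to P_t(x,\cdot)\ \text{ weakly, whenever }\delta_i\to0,\ x_i\to x,\ k_i\delta_i\to t .
\end{equation}
Let $J_k$ be the derivative of $X_k$ with respect to the starting point $x$. Let $D$ denote the derivative with respect to $(Z_1,Z_2,\dots)$, measured in Hilbert--Schmidt norm. With $\Lambda_k=\delta\nabla b_\eps(X_k)+\sqrt\delta\sum_j\nabla\sigma_j(X_k)Z^j_{k+1}$, we have
\[
J_{k+1}=(I+\Lambda_k)J_k,\qquad DX_{k+1}=(I+\Lambda_k)DX_k+\sqrt\delta\,\sigma(X_k)DZ_{k+1}.
\]
The last terms are orthogonal for different $k$, so the sum of the first $k$ of them has norm at most $C\sqrt{k\delta}$. Burkholder's inequality in Hilbert space and Gronwall's lemma therefore give, for every $r<\infty$,
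\begin{equation}\label{eq:moments}
\sup_x\ \max_{k\delta\le2}\ \big(\|J_k\|_r+\|DX_k\|_r\big)\le C_r .
\end{equation}

The proof rests on three propositions. The first one handles starting points outside a compact subset of $H$.

\begin{proposition}\label{prop:outside}
There are $\tau\in(0,1]$ and a compact set $\cC\subset H$ such that, for small $\delta$ and $n=\lceil\tau/\delta\rceil$,
\begin{equation}\label{eq:outside}
\|J_nv\|_p\le\theta:=e^{-c\tau/4}\qquad\text{for all }x\notin\cC,\ |v|=1 .
\end{equation}
Moreover, for $V(x)=|x|$ there is $C_0$ such that, for small $\delta$ and all $k,t\ge0$,
\begin{equation}\label{eq:lyap}
Q^kV\le C_0(e^{-ck\delta/8}V+1),\qquad P_tV\le C_0(e^{-ct/8}V+1).
\end{equation}
\end{proposition}

\begin{proof}
For $|u|=1$, Taylor's formula gives
\[
|u+w|^p\le1+p\langle u,w\rangle+\tfrac{p(p-1)}2|w|^2(1+|w|)^{p-2}.
\]
Taking $w=\Lambda_ku$, we get
\[
\E\big[|u+\Lambda_ku|^p\mid X_k\big]\le1+p\delta\Big(\langle u,\nabla b_\eps(X_k)u\rangle+\frac{p-1}2\sum_j|\nabla\sigma_j(X_k)u|^2\Big)+C\delta^{3/2}.
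\]
Let $I_k$ be the indicator of $\{\dist(X_k,\cE)\le\delta\}$. The expression in parentheses is bounded. By \eqref{eq:jac} and \eqref{eq:moll}, it is at most $-c+C\delta$ when $I_k=0$. By Cauchy--Schwarz and \eqref{eq:moments}, for small $\delta$ and $k\delta\le2$,
\[
\E|J_{k+1}v|^p\le e^{-pc\delta/2}\,\E|J_kv|^p+C\delta(\E I_k)^{1/2}.
\]
If $\delta\le\tau\le1$, then $\tau\le n\delta\le2\tau$, and we obtain
\[
\E|J_nv|^p\le e^{-pc\tau/2}+C\tau\sqrt\omega,\qquad\omega:=\frac1n\sum_{k<n}\E I_k,
\]
with $C$ independent of $\tau$. Now $e^{-pc\tau/4}-e^{-pc\tau/2}\ge\frac14pc\tau e^{-pc/2}$. Hence \eqref{eq:outside} holds as soon as $\omega\le\omega_0$, for some $\omega_0>0$ independent of $\tau$.

In case (a), choose $\eta>0$ such that $\cC=\{\dist(\cdot,\cE)\le2\eta\}\subset H$. As $\cE$ is bounded, there is $\eta'>0$ with $\dist(x,\cE)-\eta\ge\eta'(1+|x|)$ for $x\notin\cC$. For $k<n$ we have $\E|X_k-x|\le C\sqrt\tau(1+|x|)$. If $\delta\le\eta$, Markov's inequality gives $\omega\le C\sqrt\tau/\eta'$, and we take $\tau$ small.

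In case (b), take $\tau=1$. Since $\sigma$ is bounded, Gronwall's lemma gives $\E|X_{\lfloor t/\delta\rfloor}-\varphi_t(x)|\le C(1+\delta|x|)$ for $t\le1$. By Markov's inequality,
\[
\omega\le\delta+\mathrm{Leb}\{t\in[0,1]:\dist(\varphi_t(x),\cE)\le\eta|x|\}+\frac C\eta\Big(\frac1{|x|}+\delta\Big).
\]
We choose first $\eta$ small, then a large closed ball $\cC$, and then $\delta$ small.

Finally, we integrate $J_n$ along the segment from $0$ to $x$, using \eqref{eq:outside} outside $\cC$ and \eqref{eq:moments} inside. This gives $Q^nV\le\theta V+C$. Also $Q^iV\le C(1+V)$ for $i\le n$. Iteration yields the first bound in \eqref{eq:lyap}, and \eqref{eq:weak} yields the second.
\end{proof}

The other two propositions are proved in Section~\ref{sec:aux}.

\begin{proposition}\label{prop:ibp}
Fix $\tau\in(0,1]$, a compact set $\cC\subset H$, $r\in[2,\infty)$ and $\eta>0$. There is $C$ such that the following holds for small $\delta$, $n=\lceil\tau/\delta\rceil$, $x\in\cC$ and $\mu=Q^n(x,\cdot)$.
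\begin{enumerate}
\item[(i)] For each unit vector $v$ there are a vector field $Y$ and a function $N$, with $\|Y\|_{L^r(\mu)}\le\eta$ and $\|N\|_{L^r(\mu)}\le C$, such that
\[
\partial_vQ^nf(x)=\mu\big(\langle\nabla f,Y\rangle+fN\big)\qquad\text{for all }f\in C^1_b .
\]
\item[(ii)] There is a nonnegative measure $\mu'\le\mu$, of mass at least $1-\eta$, such that $|\mu'(\partial_vf)|\le C\|f\|_\infty$ for all $f\in C^1_b$ and all unit vectors $v$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:mixing}
The map $x\mapsto P_1(x,\cdot)$ is continuous in total variation on $H$. If the diffusion has a unique invariant probability measure $\pi$, and $\pi(H)>0$, then there are $C,\gamma>0$ such that, for small $\delta$ and all $k,x,y$,
\begin{equation}\label{eq:mixing}
\TV\big(Q^k(x,\cdot),Q^k(y,\cdot)\big)\le Ce^{-\gamma k\delta}(1+|x|+|y|).
\end{equation}
\end{proposition}

The exponent $p$ does not appear in \eqref{eq:mixing}, so the same $\gamma$ serves for every $p$.

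\begin{proof}[Proof of Theorem \ref{thm:main}]
The semigroup is Feller, so \eqref{eq:lyap} and the Krylov--Bogoliubov argument provide an invariant measure $\pi$. Assume that it is unique and that $\pi(H)>0$.

Take $\tau,\cC,n,\theta$ from Proposition~\ref{prop:outside}. Put $S=Q^n$, $\xi_j=X_{jn}$ and $q=p/(p-1)$. The kernel $Q$ preserves $C^1_b$. Let $a_j$ be the least constant such that
\[
|\nabla S^jf|\le a_j\big(S^j|\nabla f|^q\big)^{1/q}\quad\text{on }\R^d,\text{ for all }f\in C^1_b .
\]
Then $a_0=1$, and $a_j<\infty$ by H\"older's inequality and \eqref{eq:moments}. Put $A_j=a_0+\dots+a_j$.

\emph{Step 1: a Poincar\'e inequality in terms of the $a_i$.} Let $r\in(1,q)$ be the exponent conjugate to $2p$, so that $1/r=1/q+1/(2p)$. We claim that, for every starting point $x$, every $j\ge1$ and every $f\in C_b^1$,
\begin{equation}\label{eq:poinc}
\|f(\xi_j)-S^jf(x)\|_r\le CA_{j-1}\|\nabla f(\xi_j)\|_q .
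\end{equation}
For $1\le r\le2$, a $C^1$ function $G$ of a standard Gaussian vector of any dimension satisfies $\|G-\E G\|_r\le2\|DG\|_r$, see \cite[Theorem 2.2]{Pisier}. Hence, for $g\in C^1_b$ and every $x$,
\[
\|g(\xi_1)-Sg(x)\|_r\le2\|\nabla g(\xi_1)\|_q\|DX_n\|_{2p}\le C\big(S|\nabla g|^q(x)\big)^{1/q}.
\]
Apply this conditionally on $\xi_{i-1}$ to $g_i=S^{j-i}f$. By Jensen's inequality, as $r<q$,
\[
\|g_i(\xi_i)-g_{i-1}(\xi_{i-1})\|_r\le C\|\nabla g_i(\xi_i)\|_q\le Ca_{j-i}\|\nabla f(\xi_j)\|_q .
\]
Summing over $i=1,\dots,j$ proves \eqref{eq:poinc}.

\emph{Step 2: a recursion.} We show that, for $j\ge1$,
\begin{equation}\label{eq:rec}
a_j\le\theta a_{j-1}+Ce^{-\gamma j\tau/(4p)}A_{j-1}.
\end{equation}
Let $g=S^{j-1}f$ and $|v|=1$. By definition, $\|\nabla g(\xi_1)\|_q\le a_{j-1}\|\nabla f(\xi_j)\|_q$. If $x\notin\cC$, then \eqref{eq:outside} gives
\[
|\partial_vS^jf(x)|=|\E\langle\nabla g(\xi_1),J_nv\rangle|\le\theta a_{j-1}\|\nabla f(\xi_j)\|_q .
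\]
If $x\in\cC$, we use Proposition~\ref{prop:ibp}(i), with exponent $4p$ and $\eta=\theta$, and get
\[
|\partial_vS^jf(x)|\le\theta a_{j-1}\|\nabla f(\xi_j)\|_q+|\E[g(\xi_1)N(\xi_1)]| .
\]
Testing Proposition~\ref{prop:ibp}(i) on constants shows that $\E N(\xi_1)=0$. With $N_j=\E[N(\xi_1)\mid\xi_j]$, the Markov property and \eqref{eq:poinc} then yield
\[
|\E[g(\xi_1)N(\xi_1)]|=\big|\E\big[(f(\xi_j)-S^jf(x))N_j\big]\big|\le CA_{j-1}\|\nabla f(\xi_j)\|_q\|N_j\|_{2p}.
\]
To bound $N_j$, write $\operatorname{sign}N_j=h(\xi_j)$ with $h$ Borel and $|h|\le1$. By \eqref{eq:mixing},
\begin{align*}
\|N_j\|_1&=\E\big[N(\xi_1)\big(S^{j-1}h(\xi_1)-S^{j-1}h(0)\big)\big]\\
&\le Ce^{-\gamma(j-1)\tau}\,\E\big[|N(\xi_1)|(1+|\xi_1|)\big]\le Ce^{-\gamma j\tau},
\end{align*}
uniformly in $x\in\cC$. Moreover $\|N_j\|_{4p}\le\|N(\xi_1)\|_{4p}\le C$. Interpolating with $\vartheta=1/(4p-1)$, we find
\[
\|N_j\|_{2p}\le\|N_j\|_1^\vartheta\|N_j\|_{4p}^{1-\vartheta}\le Ce^{-\gamma j\tau/(4p)} .
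\]
This proves \eqref{eq:rec}.

\emph{Step 3: solving the recursion.} Let $B_j=A_j+\frac\theta{1-\theta}a_j$. By \eqref{eq:rec},
\[
B_j-B_{j-1}=\frac{a_j-\theta a_{j-1}}{1-\theta}\le Ce^{-\gamma j\tau/(4p)}B_{j-1}.
\]
The product $\prod_j(1+Ce^{-\gamma j\tau/(4p)})$ converges, so $A_j\le B_j\le C$ for all $j$. Inserting this bound in \eqref{eq:rec} gives $a_j\le Ce^{-2\lambda j\tau}$ for $\lambda=\frac1{10}\min(c,\gamma/p)$. Now write $k=jn+i$ with $0\le i<n$, and note that $2j\tau\ge jn\delta\ge k\delta-2$. Using \eqref{eq:moments} for the $i$ remaining steps, we obtain
\begin{equation}\label{eq:gradient}
|\nabla Q^kf|\le Me^{-\lambda k\delta}\big(Q^k|\nabla f|^q\big)^{1/q}\qquad\text{for all }f\in C^1_b,\ k\ge0 .
\end{equation}

\emph{Step 4: duality.} We recall Kuwada's argument \cite{Kuwada}, in a form that uses only smooth functions. For $f$ bounded and Lipschitz, let $f_s(y)=\inf_z\{f(z)+|y-z|^p/(ps^{p-1})\}$ and $f_0=f$. This Hopf--Lax function is bounded, Lipschitz in $(s,y)$, and solves $\partial_sf_s+|\nabla f_s|^q/q=0$ almost everywhere. Mollify it in $(s,y)$, using only later times $s$. By Jensen's inequality, we obtain smooth uniform approximations $\psi_s$, with bounded derivatives, such that $\partial_s\psi_s+|\nabla\psi_s|^q/q\le0$ everywhere.

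Put $x_s=x+s(y-x)$, $\Delta=Me^{-\lambda k\delta}|x-y|$ and $G_s=(Q^k|\nabla\psi_s|^q(x_s))^{1/q}$. By \eqref{eq:gradient} and Young's inequality,
\[
\frac d{ds}Q^k\psi_s(x_s)\le-\frac{G_s^q}q+\Delta G_s\le\frac{\Delta^p}p .
\]
Hence $Q^kf_1(y)-Q^kf(x)\le\Delta^p/p$. Kantorovich duality gives $\W_p(Q^k(x,\cdot),Q^k(y,\cdot))\le\Delta$.

The distance $\W_p$ is lower semicontinuous for weak convergence. We may therefore let $\eps\to0$, which proves \eqref{eq:contraction} for Dirac masses and the original scheme \eqref{eq:chain}. Integrating over a coupling of $\mu$ and $\nu$ gives the general case. In the same way, letting $\delta\to0$ gives \eqref{eq:contrP}.

When $H=\R^d$, the above proves (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Under (iii), $P_tf(x)-P_tf(y)\to0$ for every bounded Lipschitz $f$. Integrating against the product of two invariant measures shows that they coincide, which is (i).
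\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:additive}]
If $\sigma$ has rank $d$, Assumption \ref{a:reg} holds with $b_0=b*\phi_1$ and $F=\sigma^\top(\sigma\sigma^\top)^{-1}(b-b_0)$, and $H=\R^d$. In all cases, Assumption \ref{a:contr}(a) holds for every $p\ge2$ with $\cE=\{|x|\le R\}$. Once the invariant measure is known to be unique, the result follows with $\gamma_0=\min(c,\gamma)/20$.

Since $H=\R^d$, we have $\sigma\neq0$. Let $e$ be a unit vector in the range of $\sigma$, and let $\Pi=\{x:\langle e,x\rangle=R\}$. The vector field $b-\langle b,e\rangle e$ is tangent to $\Pi$. By Assumption \ref{a:LMM} its flow contracts $\Pi$ at rate $c$, so it has a zero $x_*$ attracting all of $\Pi$.

Consider the control system $\dot z=b(z)+ue$, started at any $x$. The feedback $u=-\langle b(z),e\rangle+R-\langle e,x\rangle$ brings $z$ to $\Pi$ at time $1$. From then on, $u=-\langle b(z),e\rangle$ makes $z$ converge to $x_*$. For additive noise the solution of \eqref{eq:sde} depends continuously on the Brownian path, and the Wiener measure has full support. Hence, for every open ball $O$ centred at $x_*$, we have $P_t(x,O)>0$ for all large $t$. It follows that every invariant measure charges $O$.

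By Proposition~\ref{prop:mixing}, we can choose $O$ so that $\TV(P_1(z,\cdot),P_1(z',\cdot))<1$ for $z,z'\in O$. Suppose that $\pi_1\neq\pi_2$ are invariant. Then $(\pi_1-\pi_2)^\pm$ are nonzero, invariant and mutually singular. If $A$ is a set separating them, there are $z,z'\in O$ with $P_1(z,A)=0$ and $P_1(z',A)=1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poincare}]
We use the telescoping argument of \cite[Theorem 2.6]{LMM}. The Gaussian Poincar\'e inequality gives $Qg^2-(Qg)^2\le\delta\|\sigma\|_\infty^2Q|\nabla g|^2$. Apply it to $g=Q^jf$, and use \eqref{eq:gradient} with $q\le2$:
\[
Q^kf^2-(Q^kf)^2\le\delta\|\sigma\|_\infty^2\sum_{j<k}Q^{k-j}|\nabla Q^jf|^2\le\frac{\delta M^2\|\sigma\|_\infty^2}{1-e^{-2\lambda\delta}}\,Q^k|\nabla f|^2 .
\]
We have $\delta/(1-e^{-2\lambda\delta})\le\delta+1/(2\lambda)$. The inequality passes to weak limits, first as $\eps\to0$, and then as $\delta\to0$ or as time tends to infinity. The long-time limits are the invariant measures, by Theorem~\ref{thm:main} and the fixed point theorem.
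\end{proof}

\begin{proof}[Verification of Example \ref{ex:kinetic}]
Write $x=(q,v)$, and take $b_0(x)=Ax=(v,-q-\zeta v)$ and $F=G/\sqrt{2T}$. Then $H$ is the whole space. The eigenvalues of $A$ have negative real parts, so $A$ is strictly dissipative for some scalar product. For that scalar product, \eqref{eq:jac} holds outside $\cE=\{|q|\le R\}$ when $R$ is large.

Let $\bar q_t(x)$ be the position component of $e^{tA}x$. For $|x|=1$ it is analytic in $t$ and not identically zero. So $\mathrm{Leb}\{t\in[0,1]:|\bar q_t(x)|\le\eta\}$ decreases to $0$ with $\eta$. This quantity is upper semicontinuous in $x$, so by Dini's theorem the convergence is uniform on the unit sphere. Since $\varphi_t(x)=e^{tA}x+O(1)$ for $t\le1$, condition (b) follows. By Girsanov's theorem each $P_1(x,\cdot)$ is equivalent to a non-degenerate Gaussian law, so the invariant measure is unique.
\end{proof}

\section{Proofs of Propositions \ref{prop:ibp} and \ref{prop:mixing}}\label{sec:aux}

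We use two classical results of Malliavin calculus.
\begin{itemize}
\item The adjoint $D^*U=\langle Z,U\rangle-\operatorname{div}U$ of $D$ satisfies $\|D^*U\|_s\le C_s(\|U\|_s+\|DU\|_s)$ for $1<s<\infty$, with $C_s$ independent of the number of Gaussian variables \cite[Section 1.5]{Nualart}.
\item For the diffusion with coefficients $b_0,\sigma$, started at a point of $H$, the Malliavin covariance matrix at any positive time is almost surely invertible \cite[Section 2.3]{Nualart}.
\end{itemize}
Comparing the Malliavin matrix of the scheme with that of the diffusion goes back to Bally and Talay \cite{BT}.

\begin{proof}[Proof of Proposition \ref{prop:ibp}]
Let $\bar X_k$ be the scheme with drift $b_0$ started at $x$, let $\bar J_k=\nabla_x\bar X_k$, and set
\[
\ell=\sum_{k<n}\Big(\sqrt\delta\,\langle F_\eps(\bar X_k),Z_{k+1}\rangle-\frac\delta2|F_\eps(\bar X_k)|^2\Big).
\]
Shifting the Gaussian variables one after the other gives
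\[
Q^nf(x)=\E[f(\bar X_n)e^\ell],\qquad\E e^{2\ell}\le e^{2\|F\|_\infty^2}.
\]
The argument for \eqref{eq:moments}, applied also to the recursions differentiated once more, bounds $\bar J_k$, $D\bar X_k$, $D\bar J_k$ and $D^2\bar X_k$ in every $L^s$, uniformly in $\delta$, $x$ and $k\le n$. Burkholder's inequality then gives the same bounds for $\nabla_x\ell$ and $D\ell$. These two quantities involve only $F_\eps$ and $\nabla F_\eps$, so the bounds are uniform in $\eps$.

Let $\Gamma=D\bar X_n(D\bar X_n)^\top$ and, for $\beta>0$, let $\chi=\beta/(\beta+\det\Gamma)\in(0,1]$. We claim that, for every $s<\infty$,
\begin{equation}\label{eq:chi}
\lim_{\beta\to0}\ \limsup_{\delta\to0}\ \sup_{x\in\cC}\|\chi\|_s=0 .
\end{equation}
By compactness, it is enough to show that $\chi\to0$ in probability along any sequence $(\beta_i,\delta_i,x_i)\to(0,0,x)$ with $x\in\cC$. Realise all the schemes with $Z_{k+1}=(W_{(k+1)\delta}-W_{k\delta})/\sqrt\delta$, so that $D$ is identified isometrically with the Malliavin derivative. The variables $\bar X_{n_i}$ converge in $L^2$ to the value at time $\tau$ of the diffusion with coefficients $b_0,\sigma$ started at $x$. The chaos expansion gives
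\[
\|DG\|_2^2\le\|G\|_2\big(\|DG\|_2^2+\|D^2G\|_2^2\big)^{1/2}.
\]
Applied to differences, this shows that $(D\bar X_{n_i})$ is Cauchy in $L^2$. As $D$ is closed, $\Gamma$ converges in probability to the Malliavin matrix of that diffusion. This matrix is almost surely invertible, which proves \eqref{eq:chi}.

For $w=v$ or $w=\bar J_nv$, define
\[
U=\frac{(D\bar X_n)^\top\operatorname{adj}(\Gamma)\,w}{\beta+\det\Gamma},\qquad\text{so that}\qquad(D\bar X_n)U=(1-\chi)w .
\]
Here $\operatorname{adj}$ is the adjugate matrix. The denominator is at least $\beta$. Hence $U$, $DU$ and $D^*U$ are bounded in every $L^s$, by constants that depend on $\beta$ but not on $\delta$, $x$ or $v$. For fixed $\delta$ all the functions involved grow at most exponentially in $Z$, so Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E\big[(1-\chi)\langle\nabla f(\bar X_n),w\rangle e^\ell\big]=\E\big[f(\bar X_n)\big(D^*U-\langle D\ell,U\rangle\big)e^\ell\big].
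\end{equation}
Let $\tilde\E$ be the expectation under the probability measure with density $e^\ell$. Under it, $\bar X_n$ has law $\mu$. By Cauchy--Schwarz, $(\tilde\E|G|^r)^{1/r}\le C\|G\|_{2r}$ for every $G$.

For (i), we start from $\partial_vQ^nf(x)=\tilde\E[\langle\nabla f(\bar X_n),\bar J_nv\rangle+f(\bar X_n)\partial_v\ell]$. By \eqref{eq:ibp} with $w=\bar J_nv$, the required identity holds with
\[
Y(\bar X_n)=\tilde\E[\chi\bar J_nv\mid\bar X_n],\qquad N(\bar X_n)=\tilde\E[D^*U-\langle D\ell,U\rangle+\partial_v\ell\mid\bar X_n].
\]
For (ii), we set $\mu'(f)=\tilde\E[(1-\chi)f(\bar X_n)]$ and use \eqref{eq:ibp} with $w=v$. Both $\|Y\|_{L^r(\mu)}$ and $1-\mu'(\R^d)$ are at most $C\|\chi\|_{4r}$, with $C$ independent of $\beta$. By \eqref{eq:chi}, we can fix $\beta$ so that they are at most $\eta$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mixing}]
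\emph{Step 1: convergence in total variation.} We use a regularisation argument of the type found in \cite{BCP}. Let $\delta_i\to0$, $x_i\to x\in H$, and $\mu_i=Q^{\lceil1/\delta_i\rceil}(x_i,\cdot)$. Fix $\eta>0$. For large $i$, the measure $\mu_i'$ of Proposition~\ref{prop:ibp}(ii) satisfies
\[
|\mu_i'(f(\cdot+z))-\mu_i'(f)|\le C_\eta|z|\,\|f\|_\infty\qquad\text{for all }z\in\R^d,\ f\in C^1_b .
\]
Let $g_s$ be the centred Gaussian law with covariance $s^2I_d$. Then $\TV(\mu_i,\mu_i*g_s)\le\eta+C_\eta s\sqrt d$. For fixed $s$, the measures $\mu_i*g_s$ converge in total variation, by \eqref{eq:weak} and Scheff\'e's lemma. Taking $\eta$ and then $s$ small shows that $(\mu_i)$ is Cauchy in total variation. Therefore
\begin{equation}\label{eq:tvconv}
\TV\big(Q^{\lceil1/\delta_i\rceil}(x_i,\cdot),P_1(x,\cdot)\big)\to0 .
\end{equation}
Given $x_i\to x$ in $H$, we can thus choose $\delta_i\to0$ such that $\mu_i$ is within $1/i$ of $P_1(x_i,\cdot)$. Then \eqref{eq:tvconv} gives the continuity of $P_1$ on $H$.

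\emph{Step 2: reaching a ball at a common time.} Assume now that $\pi$ is unique, and pick $x_*\in H\cap\operatorname{supp}\pi$. There are an open ball $O$ centred at $x_*$ and $s_0>0$ such that, for $z\in O$, $s\in[0,s_0]$ and small $\delta$,
\begin{equation}\label{eq:ball}
\TV\big(P_{1+s}(z,\cdot),P_1(x_*,\cdot)\big)\le\tfrac14,\qquad\TV\big(Q^{\lceil1/\delta\rceil}(z,\cdot),P_1(x_*,\cdot)\big)\le\tfrac14 .
\end{equation}
The second bound follows from \eqref{eq:tvconv}. The first follows from the continuity of $P_1$ at $x_*$, since $P_s(z,\cdot)$ tends weakly to the Dirac mass at $x_*$ as $(s,z)\to(0,x_*)$.

By \eqref{eq:lyap} and uniqueness, $t^{-1}\int_0^tP_u(z,\cdot)\,du$ converges weakly to $\pi$ for every $z$. As $\pi(O)>0$, we get $\int_0^\infty P_u(z,O)\,du>0$. Thus every nonzero nonnegative measure $\nu$ satisfies $\nu P_u(O)>0$ for some $u$.

Fix $x,y$, and call $(t,t')$ \emph{good} if $P_t(x,O)>0$ and $P_{t'}(y,O)>0$. We have just seen that good pairs exist. If $(t,t')$ is good and $s\in[0,s_0]$, then $P_{t+1+s}(x,\cdot)$ and $P_{t'+1}(y,\cdot)$ are not mutually singular. Otherwise there would be a set $A$ and $z,z'\in O$ with $P_{1+s}(z,A)=0$ and $P_1(z',A)=1$, contrary to \eqref{eq:ball}. These two measures therefore dominate a common nonzero measure, and so $(t+1+s+u,\,t'+1+u)$ is good for some $u$. The shift $s$ can equally be given to the second coordinate. After finitely many such steps we reach a good pair of the form $(t,t)$.

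\emph{Step 3: uniform overlap.} Since $O$ is open, \eqref{eq:weak} provides $\alpha>0$ such that $Q^{\lceil t/\delta\rceil}(z,O)\ge2\alpha$ for small $\delta$ and all $z$ near $x$ or near $y$. By \eqref{eq:ball}, for $(x',y')$ near $(x,y)$,
\[
\TV\big(Q^k(x',\cdot),Q^k(y',\cdot)\big)\le1-\alpha
\]
at $k=\lceil t/\delta\rceil+\lceil1/\delta\rceil$, and hence at all later times. Cover the compact set $\{|x|+|y|\le8C_0\}$ by finitely many such neighbourhoods, with $C_0$ as in \eqref{eq:lyap}. We obtain $\alpha,t_*>0$ such that this bound holds on the whole set, for small $\delta$ and $k\delta\ge t_*$.

\emph{Step 4: Harris' theorem.} We follow \cite{HM11}. Increase $t_*$ so that $\tilde Q=Q^{\lceil t_*/\delta\rceil}$ satisfies $\tilde QV\le V/4+C_0$. Put $\beta=\alpha/(8C_0)$ and $\rho(x,y)=\one_{x\ne y}(1+\beta|x|+\beta|y|)$. For $x\ne y$, let $(X,Y)$ be a maximal coupling of $\tilde Q(x,\cdot)$ and $\tilde Q(y,\cdot)$, and let $\Sigma=|x|+|y|$. Then
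\[
\E\rho(X,Y)\le\mathbb P(X\ne Y)+\beta(\Sigma/4+2C_0).
\]
The right-hand side is at most $1-\alpha/2$ if $\Sigma\le8C_0$, and at most $1+\beta\Sigma/2$ otherwise. In both cases it is at most $\frac{1+\alpha/2}{1+\alpha}\rho(x,y)$. Iterating, and using that total variation does not increase with time, we obtain \eqref{eq:mixing}.
\end{proof}

\section{Proof of Theorem \ref{thm:high}}\label{sec:high}

We return to the original scheme \eqref{eq:chain}. As in \cite{M23,LMM}, we combine the synchronous coupling with a weighted cost. Our weight is the discounted time spent in $B=\{|x|<R\}$, which we control by the following estimate.

\begin{proposition}\label{prop:smallball}
If $b$ is $L$-Lipschitz, $\sigma\ne0$ is constant and $\delta\le1/(2L)$, then for all $x$ and $k\ge1$,
\[
Q^k(x,B)\le\frac{7R}{\|\sigma\|_{\mathrm{HS}}}\Big(\frac1{\sqrt{k\delta}}+2\sqrt L\Big).
\]
\end{proposition}

\begin{proof}
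Suppose first that $Lk\delta\le1/2$. The standard Gaussian vector $\xi=k^{-1/2}\sum_{i\le k}Z_i$ is independent of the variables $Z_i'=Z_i-\xi/\sqrt k$. Condition on the latter. Then $X_k=\Theta(\sqrt{k\delta}\,\sigma\xi)$, where $\Theta(w)=x_k$ is defined by
\[
x_0=x,\qquad x_{i+1}=x_i+\delta b(x_i)+\sqrt\delta\,\sigma Z'_{i+1}+w/k .
\]
For two values $w,w'$, the corresponding sequences satisfy $|x_i-x_i'|\le\frac ik\sqrt e\,|w-w'|$. Therefore
\[
|\Theta(w)-\Theta(w')-(w-w')|\le\delta L\sum_{i<k}|x_i-x_i'|\le\tfrac12|w-w'| .
\]
It follows that $\Theta^{-1}(B)$ lies in a ball of radius $4R$. For $r=4R/\sqrt{k\delta}$ and any $z$,
\[
\mathbb P(|\sigma\xi-z|\le r)\le\sqrt e\,\E e^{-|\sigma\xi-z|^2/(2r^2)}\le\sqrt e\,\det\Big(I+\frac{\sigma\sigma^\top}{r^2}\Big)^{-1/2}\le\frac{\sqrt e\,r}{\|\sigma\|_{\mathrm{HS}}}.
\]
Since $4\sqrt e<7$, we get $Q^k(x,B)\le7R/(\|\sigma\|_{\mathrm{HS}}\sqrt{k\delta})$. For larger $k$, apply this bound to the last $k_0=\lfloor1/(2L\delta)\rfloor$ steps, and note that $k_0\delta\ge1/(4L)$.
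\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Since $c\le L$, \eqref{eq:range} implies $\delta\le1/(2L)$. Put $h=pc/4$, $\beta=p(K+c)$ and
\[
\kappa(x)=\beta\delta\sum_{k\ge0}e^{-hk\delta}Q^k(x,B).
\]
We bound the terms with $k\ge1$ by Proposition~\ref{prop:smallball} and compare their sum with an integral. By Cauchy--Schwarz and \eqref{eq:range},
\[
\kappa\le\beta\delta+\frac{7\beta R}{\|\sigma\|_{\mathrm{HS}}}\Big(\sqrt{\frac\pi h}+\frac{2\sqrt L}h\Big)\le\frac14+\frac{62R(1+K/c)\sqrt{L+pc}}{\|\sigma\|_{\mathrm{HS}}}\le\frac12 .
\]
By construction, $Q\kappa=e^{h\delta}(\kappa-\beta\delta\one_B)$. As $w=\frac12+\kappa$ is at most $1$, this gives
\begin{equation}\label{eq:weight}
Qw\le e^{h\delta}(w-\beta\delta\one_B)\le e^{h\delta-\beta\delta\one_B}\,w .
\end{equation}
Let $X_1,Y_1$ be obtained from $x,y$ with the same Gaussian vector. Their difference is deterministic. Assumption \ref{a:LMM} and $L^2\delta\le c/2$ give
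\[
|X_1-Y_1|^p\le e^{-3h\delta+\beta\delta\one_B(x)}|x-y|^p .
\]
Together with \eqref{eq:weight}, this yields $\E[|X_1-Y_1|^pw(X_1)]\le e^{-2h\delta}|x-y|^pw(x)$. Adding the symmetric inequality, we obtain $\E\rho(X_1,Y_1)\le e^{-pc\delta/2}\rho(x,y)$. It remains to integrate over couplings of $\mu$ and $\nu$. The last assertion follows from $|x-y|^p\le\rho(x,y)\le2|x-y|^p$ and, for the diffusion, by letting $\delta\to0$.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}

Let $g$ be the second component of $b$ in \eqref{eq:example}. Assumption \ref{a:reg} holds with $F=0$, and
\[
\partial_ug=\frac{2u(a-2\tanh y)}{(1+u^2)^2},\qquad\partial_yg=-1+\frac2{(1+u^2)\cosh^2y}.
\]
Thus $|\partial_ug|\le5$ everywhere, and $\partial_yg\le-1/2$ outside some ball $B_0$ of radius $R_0$ centred at the origin. The forms $25v_1^2\pm5v_1v_2+v_2^2/2$ are positive definite, so $\nabla b$ is uniformly dissipative outside $B_0$. A segment with an endpoint of norm at least $R>R_0$ has at most a fraction $2R_0/(R-R_0)$ of its length in $B_0$. Integrating $\nabla b$ along segments therefore gives Assumption \ref{a:LMM} for large $R$.

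Write $(U_k,Y_k)$ for the scheme, with $U_0=0$, driven by the increments of a Brownian motion $W$.

(i) Let $a=3$. Then $\partial_ug\ne0$ for $u\ne0$, and $\partial_u^2g\ne0$ for $u=0$. Hence $\sigma_1$, $[\sigma_1,b]$ and $[\sigma_1,[\sigma_1,b]]$ span $\R^2$ at every point.

The map $y\mapsto y+\delta g(u,y)$ is increasing. Moreover,
\[
g(u,0)\ge0\ \text{ for all }u,\qquad g(u,-1)=\frac{1-2\tanh1+4u^2}{1+u^2}\le0\ \text{ for }|u|\le\tfrac13 .
\]
So the chain started at $(0,0)$ never leaves $\{y\ge0\}$. The chain started at $(0,-1)$ has $Y_k\le-1$ on the event $\Omega_k=\{|U_j|\le1/3\text{ for all }j<k\}$. Under any coupling, the two positions at step $k$ are thus at distance at least $1$ with probability at least $\mathbb P(\Omega_k)$.

Put $w_j=\sqrt{2T}\,W_{j\delta}$. Then $U_{j+1}-w_{j+1}=(1-25\delta)(U_j-w_j)-25\delta w_j$, so $|U_j|\le2\max_{i\le j}|w_i|$. Stopping the martingale $e^{9\pi^2Tt}\cos(3\pi\sqrt{2T}\,W_t)$ when it first vanishes, we get
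\[
\mathbb P(\Omega_k)\ge\mathbb P\Big(\sup_{t\le k\delta}\sqrt{2T}\,|W_t|\le\tfrac16\Big)\ge e^{-9\pi^2Tk\delta}.
\]
This proves (i), including the case $p=\infty$.

(ii) Let $a=0$. The line $\{y=0\}$ is then invariant, so the distance in (ii) is at least $\E|Y_k|$, where $Y_0=y$. As $y\downarrow0$,
\[
\frac{Y_k}y\to\prod_{j<k}\big(1+\delta\psi(U_j)\big),\qquad\psi(u)=\frac{1-u^2}{1+u^2}.
\]
We have $|\psi|\le1$, $\psi(u)\ge1-2u^2$ and $\E U_j^2\le2T/25$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,
\[
\E\log\big(1+\delta\psi(U_j)\big)\ge\delta\Big(1-\frac{4T}{25}-\delta\Big)\ge\frac\delta2 .
\]
Fatou's lemma and Jensen's inequality give (ii). \qed

\end{document}
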